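\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\dom}{\operatorname{Dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ess}{\mathrm{ess}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ud}{\,\mathrm{d}}

\title[Rates from the shape of the spectrum]{Non-variational approximation of spectral points: rates from the shape of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the distance $d$ from an arbitrary spectral point $\lambda$ of a self-adjoint operator to its second order spectrum relative to a trial space of dimension $N$. The bound involves the least residual $\rho$ at $\lambda$ of a unit trial vector, and the Riemann map of a hyperbolic convex hull of the spectrum. When the spectrum is unbounded and entirely essential, the bound is optimal up to absolute constants multiplying $d$ and $\rho$. It gives $d=O(\rho)$ as $\rho\to0$ at a discrete eigenvalue, $d=O(N^{1/2}\rho)$ at the bottom of the spectrum, and $d=O(N\rho)$ at every point. Each power of $N$ in $(0,1]$ is the optimal one for some operator.
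\end{abstract}

\maketitle

\section{Introduction}

Consider a self-adjoint operator $M$ in a Hilbert space $\CH$, and a subspace $\CL\subset\dom M$ of finite dimension $N\geq1$. The eigenvalues of the compression of $M$ to $\CL$ may fall in gaps of the essential spectrum, far from $\spec M$. The second-order projection method avoids this by working with the quadratic pencil $P(z)$ on $\CL$ defined by
\begin{equation}\label{pencil}
\langle P(z)u,v\rangle=\langle (M-z)u,(M-\bar z)v\rangle,\qquad u,v\in\CL .
\end{equation}
The set $\spec P=\{z\in\C:\det P(z)=0\}$ is the second order spectrum, introduced by Davies \cite{dav}. By results of Shargorodsky \cite{sh00} and Levitin and Shargorodsky \cite{lesh}, each $z\in\spec P$ has a point of $\spec M$ within $|\Im z|$ of $\Re z$. So the method does not pollute. It is a separate question whether a given $\lambda\in\spec M$ is approached, and how fast.

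For discrete eigenvalues, convergence was proved by Boulton \cite{bou06}. The main theorem of \cite{bou07} bounds the error by $O(\delta^{1/2})$, where $\delta$ measures how well the trial space captures the eigenvectors, and that paper conjectures $O(\delta)$. Multiplicities and weaker hypotheses were treated in \cite{bost,boho}. Strauss \cite{str} proved the optimal order $O(\delta)$, with $\delta$ the gap from the eigenspace to the trial space, taken in the graph norm if $M$ is unbounded. All these results require $\lambda$ to be isolated. In the other direction, Shargorodsky \cite{sh13} showed that parts of the essential spectrum can be missed altogether. His trial spaces have very rapidly growing dimensions, and he asked what role this growth plays.

In this paper we remove the assumption that $\lambda$ is isolated, and we determine how the error then depends on the dimension. Put
\[
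d=\dist(\lambda,\spec P),\qquad
\rho=\min\{\|(M-\lambda)u\|:u\in\CL,\ \|u\|=1\}.
\]
Remove from the upper half-plane the discs whose diameters are the gaps of $\spec M$, and call the remaining domain $\Omega$. Start at Euclidean distance $r$ from $\lambda$ on the hyperbolic geodesic of $\Omega$ that joins $\lambda$ to $\infty$, and move outwards a hyperbolic distance $\log N$. Let $\Phi(N,r)$ be the Euclidean distance from the point reached to $\lambda$. Our main result is the following: \emph{for every $M$ with more than one spectral point, every $\CL$ and every $\lambda\in\spec M$,}
\begin{equation}\label{intro}
d\leq C\,\Phi(N,C\rho)
\end{equation}
\emph{with an absolute constant $C$. If $\spec M$ is unbounded and entirely essential, nothing in \eqref{intro} can be improved except the value of $C$.} See Theorems~\ref{upper} and \ref{lower}.

Theorem~\ref{upper} also allows $N$ to be replaced by a count of the small residuals. In this form it contains the eigenvalue error rates of \cite{bou07} and \cite{str}. At non-isolated points it gives rates which, to our knowledge, are new. At an endpoint of a spectral gap, for instance, $N^{1/2}\rho\to0$ is enough for convergence.

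Several ingredients come from earlier work. The region left by removing the discs over the gaps was found by Shargorodsky \cite{sh00}, and $P(z)^{-1}$ is estimated outside it in \cite[Lemma~4.1]{str}. Subharmonicity is the main tool of \cite{bou06,bou07}. The factorization of $P$ is classical \cite{glr} and is recalled in \cite{bou07}. We use the fact that the factor can be taken dissipative. For dissipative matrices Davies and Simon \cite{dasi} proved a sharp resolvent bound. Combined with Lemma~\ref{factor}, it gives the particular case $d=O(N\rho)$ with a better constant than ours. The link between the opening of a sector and the singular values of an operator with numerical range in that sector goes back to Keldysh, Lidskii and Matsaev, see \cite{gokr}. Triangular Toeplitz matrices whose symbol is a conformal map are used in \cite[Lemma~2.2]{sh13}. Our lower bound develops that idea on a weighted Bergman space.

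Section~2 states the general results and Section~3 works out examples. Section~4 contains the resolvent estimates, and the two theorems are proved in Section~5. Section~6 returns to the essential spectrum and records what is left open.

\section{Speed of convergence: general results}

We write $P(z)=z^2-2zA+B$, where $A$ and $B$ are the Hermitian operators on $\CL$ with quadratic forms $\langle Mu,u\rangle$ and $\|Mu\|^2$. Fix $\lambda\in\R$. Let
\[
\rho=\rho_1\leq\rho_2\leq\dots\leq\rho_N
\]
be the singular values of $(M-\lambda)|_{\CL}$, that is, the square roots of the eigenvalues of $P(\lambda)$. We set $\rho_{N+1}=\infty$. One always has $\rho\leq d$, see Section~4. The letter $C$ denotes absolute constants, $\C_+$ is the open upper half-plane and $\D$ is the open unit disc. Hyperbolic metrics have curvature $-1$.

Let $\Sigma\subset\R$ be a closed set that contains $\lambda$ and at least one other point. A \emph{gap} is a component $I$ of $\R\setminus\Sigma$. If $I$ is bounded, let $D_I$ be the open disc with diameter $I$. Otherwise let $D_I=\{z:\Re z\in I\}$. Put
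\[
\Omega=\C_+\setminus\bigcup_I\overline{D_I}.
\]
This is the interior of the hyperbolic convex hull of $\Sigma\cup\{\infty\}$.

The set $\Omega$ has a simple description in polar coordinates. Translate so that $\lambda=0$. For $t>0$ let $\alpha_+(t)=0$ if $t\in\Sigma$. If $t$ lies in a gap $(a,b)$, define $\alpha_+(t)\in(0,\pi/2]$ by
\[
\cos\alpha_+(t)=\frac{t^2+ab}{t(a+b)},
\]
where the right side is read as $a/t$ when $b=\infty$. Define $\alpha_-$ in the same way from $-\Sigma$. These functions are continuous, and $\alpha_++\alpha_-<\pi$ because $\Sigma\neq\{0\}$. We have
\begin{equation}\label{polar}
\Omega=\{te^{i\phi}:t>0,\ \alpha_+(t)<\phi<\pi-\alpha_-(t)\}.
\end{equation}
Hence $\Omega$ is a Jordan domain in the Riemann sphere, and its closure in $\C$ is $\overline{\C_+}\setminus\bigcup_ID_I$.

Let $f:\C_+\to\Omega$ be a conformal map. It extends to a homeomorphism of the closures, and we normalize it by $f(0)=\lambda$ and $f(\infty)=\infty$. By Lemma~\ref{map} below,
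\[
\varphi(t)=|f(it)-\lambda|
\]
is an increasing bijection of $[0,\infty)$. Define
\[
\Phi(k,r)=\varphi\big(k\varphi^{-1}(r)\big),\qquad k\geq1,\ r\geq0 .
\]
The map $f$ is unique up to a dilation of its variable, so $\Phi$ depends only on $\Sigma$ and $\lambda$. It is non-decreasing in both variables.

\begin{theorem}\label{upper}
Let $\Sigma$ and $\lambda$ be as above, and let $\spec M\subset\Sigma$. For every $\CL\subset\dom M$ of dimension $N$ and every $k=1,\dots,N$,
\begin{equation}\label{main}
\min\{d,\rho_{k+1}\}\leq 480\,\Phi(k,44\rho).
\end{equation}
In particular $d\leq480\,\Phi(N,44\rho)$.
\end{theorem}

The theorem concerns a single trial space, and it assumes neither density nor smallness. We have not tried to optimize the constants. The next result shows that $\Phi$ is the right function.

\begin{theorem}\label{lower}
There is an absolute constant $c_0$ with the following property. Let $\Sigma$ be closed and unbounded, let $\lambda\in\Sigma$, and let $\Sigma\subset\spec_\ess M$. For every $N\geq1$ and $r>0$ there is $\CL\subset\dom M$ of dimension $N$ such that
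\[
\rho\leq c_0r\qquad\text{and}\qquad d\geq\tfrac12\Phi(N,r).
\]
\end{theorem}

Thus, if $\spec M=\spec_\ess M=\Sigma$ is unbounded and $\lambda\in\Sigma$, then
\begin{equation}\label{twosided}
\tfrac12\Phi(N,r/c_0)\leq\sup\{d:\dim\CL=N,\ \rho\leq r\}\leq480\,\Phi(N,44r).
\end{equation}

Now suppose that $\lambda$ is an eigenvalue with unit eigenvector $\psi$, and let
\[
\delta=\min_{u\in\CL}\big(\|u-\psi\|+\|(M-\lambda)u\|\big).
\]
If $\delta\leq1/2$, then $\rho\leq2\delta$. The following consequence of Theorem~\ref{upper} is derived in Section~\ref{explicit}.

\begin{corollary}\label{eigen}
Let $\lambda$ be an eigenvalue of $M$ and let $\delta\leq1/2$. There is $z\in\spec P$ satisfying the following bounds.
\begin{itemize}
\item[a)] If $\lambda$ has finite multiplicity $m$, lies at distance at least $\mu$ from the rest of $\spec M$, and $C\delta(1+\log m)\leq\mu$, then
\[
|z-\lambda|\leq C\delta .
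\]
\item[b)] If one of the intervals $(\lambda-\mu,\lambda)$ and $(\lambda,\lambda+\mu)$ is free of spectrum, where $0<\mu\leq\infty$, then
\[
|z-\lambda|\leq C\big(N^{1/2}\delta+N\delta^2/\mu\big).
\]
\item[c)] In all cases $|z-\lambda|\leq CN\delta$.
\end{itemize}
\end{corollary}

The order in a) is that of \cite{str}. Here the constant is absolute, and only one eigenvector has to be approximated. Parts b) and c) allow $\lambda$ to be embedded in the essential spectrum and to have infinite multiplicity.

The proof of a) uses only the bound $\rho\leq2\delta$, and so it shows that $d=O(\rho)$ as $\rho\to0$ at any discrete eigenvalue. The hypothesis of \cite[Theorem~1]{bou07} is phrased with a slightly different quantity $\delta(n)$, and it is shown there that $\rho^2=O(\delta(n))$. That theorem is therefore included as well.

\section{Speed of convergence: examples}

Throughout this section $\lambda=0$.

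\subsection{Four explicit domains}\label{explicit}
If $\Sigma=\R$, then $f(w)=w$ and
\begin{equation}\label{line}
\Phi(k,r)=kr .
\end{equation}
This gives Corollary~\ref{eigen}c).

If $\Sigma=[0,\infty)$, then $\Omega$ is a quadrant, $f(w)=w^{1/2}$ and
\begin{equation}\label{halfline}
\Phi(k,r)=k^{1/2}r .
\end{equation}

If $\Sigma=\R\setminus(-\mu,0)$, then $f(w)=\mu\big(w+w^{1/2}(w+1)^{1/2}\big)$. At $w=it$ the two summands make an acute angle, so
\[
\mu t^{1/2}\leq\varphi(t)\leq2\mu(t+t^{1/2}).
\]
Hence $\varphi^{-1}(r)\leq r^2/\mu^2$ and $\Phi(k,r)\leq2(k^{1/2}r+kr^2/\mu)$. Together with \eqref{halfline}, and after replacing $M$ by $-M$ if necessary, this gives Corollary~\ref{eigen}b).

If $\Sigma=\{0\}\cup\{|x|\geq\mu\}$, then $-1/z$ maps $\Omega$ onto a half-strip, and $f^{-1}(z)=1/\sin(\pi\mu/2z)$. Therefore
\[
\sinh\frac{\pi\mu}{2\Phi(k,r)}=\frac1k\sinh\frac{\pi\mu}{2r}.
\]
Since $\sinh 2x\geq e^x\sinh x$ for $x\geq0$, we get $\Phi(k,r)\leq2r$ whenever $r\log k\leq\pi\mu/4$. In the situation of Corollary~\ref{eigen}a), take $k=\min\{m,N\}$. Every subspace of dimension $m+1$ contains a unit vector orthogonal to $\ker M$, so $\rho_{k+1}\geq\mu$. If $C$ is large enough, the right side of \eqref{main} is at most $960\cdot88\,\delta<\mu$. It then bounds $d$, which proves a).

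\subsection{Self-similar spectra}\label{similar}
Suppose that $q\Sigma=\Sigma$ for some $q>1$. Then $w\mapsto f^{-1}(qf(w))$ is an automorphism of $\C_+$ fixing $0$ and $\infty$, so $f(Qw)=qf(w)$ for some $Q>0$. By Lemma~\ref{map}, $Q\geq q$. Since $\varphi$ is increasing,
\begin{equation}\label{power}
q^{-1}k^\gamma r\leq\Phi(k,r)\leq qk^\gamma r,\qquad \gamma=\frac{\log q}{\log Q}\in(0,1].
\end{equation}

For instance, let $K$ be the middle-thirds Cantor set and $\Sigma=\bigcup_{j\geq0}3^jK$. Then $f^2$ maps $\C_+$ into $\C_+$ but not onto it, and the strict Schwarz--Pick inequality gives $Q>9$. So there is $\gamma<1/2$ such that $d\leq CN^\gamma\rho$ at the point $0$, for every $M$ with spectrum in $K$.

Every exponent occurs. Let $\Sigma=\{0\}\cup\{\pm q^j:j\in\Z\}$. By symmetry the imaginary axis is a geodesic of $\Omega$, and $\log Q$ is the hyperbolic distance in $\Omega$ from $i$ to $iq$. By the Carath\'eodory kernel theorem \cite{pom}, $\gamma$ depends continuously on $q$.

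The domain $\Omega$ contains the sector $\alpha<\arg z<\pi-\alpha$, where $\cos\alpha=2q^{1/2}/(1+q)$. Hence $\gamma\geq1-2\alpha/\pi$, which tends to $1$ as $q\to1$. On the other hand, $it$ is within $(t^2+q)/(q-1)$ of the disc over $(1,q)$. Koebe's theorem then gives
\[
\log Q\geq\int_1^q\frac{(q-1)\ud t}{2(t^2+q)}\sim\frac\pi4q^{1/2},\qquad q\to\infty,
\]
so $\gamma\to0$ as $q\to\infty$. Thus $\gamma$ takes every value in $(0,1)$. The value $1$ is given by \eqref{line}.

\subsection{The bottom of a continuous spectrum}
This example uses \eqref{main} with $k$ much smaller than $N$. Let $M=-\Delta+V$ on $\ell^2(\Z^\nu)$, where $\Delta$ is the discrete Laplacian and
\[
0\leq V(x)\leq v_0(1+|x|)^{-2}.
\]
Let $\CL_n$ consist of the functions supported in $\{-n,\dots,n\}^\nu$, and let $P_n$ be the corresponding pencil.

\begin{proposition}
If $\nu\leq3$, there is $c=c(\nu,v_0)$ such that
\[
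(n+1)^{-2}\leq\dist(0,\spec P_n)\leq c\,n^{-2}
\]
for all sufficiently large $n$.
\end{proposition}

\begin{proof}
Test with $u(x)=\chi(x/n)$, where $0\neq\chi\in C_c^\infty((0,1)^\nu)$ is fixed. This gives $\rho\leq c_1n^{-2}$ for large $n$.

For unit vectors $\|Mu\|\geq\langle-\Delta u,u\rangle$. By the min-max principle, $\rho_j$ is at least the $j$th Dirichlet eigenvalue of $-\Delta$ on the cube. These eigenvalues are
\[
\sum_{i=1}^\nu4\sin^2\frac{\pi l_i}{4(n+1)}\geq\frac{|l|^2}{(n+1)^2},\qquad l\in\{1,\dots,2n+1\}^\nu .
\]
Hence $\rho_j\geq j^{2/\nu}(n+1)^{-2}$. The case $j=1$ gives the lower bound.

With $\Sigma=[0,\infty)$, the right side of \eqref{main} is at most $Cc_1k^{1/2}n^{-2}$. Since $2/\nu>1/2$, we can fix $k$, independently of $n$, so that this is smaller than $\rho_{k+1}$. It then bounds $d$.
\end{proof}

The exponent $1/2$ matters here. With \eqref{line} in place of \eqref{halfline}, the argument would cover only $\nu=1$.

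\section{The dissipative factor and its resolvent}

\begin{lemma}\label{factor}
There is an operator $Z$ on $\CL$ with
\[
Z^*Z=B,\qquad \Re Z=A,\qquad \Im Z\geq0 .
\]
\end{lemma}

\begin{proof}
We have $B\geq A^2$, because $\|Au\|\leq\|Mu\|$. It suffices to treat the case $B>A^2$. Indeed, the operators obtained from $B+\varepsilon$ are bounded as $\varepsilon\downarrow0$, and any limit point serves for $B$.

In this case $P(x)>0$ for real $x$. So the companion matrix $X$ below has $N$ eigenvalues in $\C_+$, counted with multiplicity. Put
\[
X=\begin{pmatrix}0&1\\-B&2A\end{pmatrix},\quad
G=\begin{pmatrix}-2A&1\\1&0\end{pmatrix},\quad\text{so that}\quad
GX=\begin{pmatrix}-B&0\\0&1\end{pmatrix}.
\]
Let $\mathcal V$ be the spectral subspace of $X$ for $\C_+$. Since $GX=X^*G$, the form of $G$ is invariant under $e^{itX}$ for real $t$. On $\mathcal V$ we have $e^{itX}\to0$ as $t\to+\infty$. Therefore the forms of $G$ and $GX$ vanish on $\mathcal V$. For $(u,v)\in\mathcal V$ this says that
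\[
\Re\langle v,u\rangle=\langle Au,u\rangle,\qquad \|v\|^2=\langle Bu,u\rangle .
\]
Hence $\mathcal V$ is the graph of an operator $Z$ with $\Re Z=A$ and $Z^*Z=B$. This operator is similar to $X|_{\mathcal V}$, so its eigenvalues lie in $\C_+$.

Let $Y=\Im Z$ and $u_t=e^{itZ}u$. From $B-A^2=Y^2+i(AY-YA)$ we obtain
\[
\frac{\mathrm d}{\mathrm dt}\langle Yu_t,u_t\rangle=-\langle(Y^2+B-A^2)u_t,u_t\rangle\leq0 .
\]
As $u_t\to0$, it follows that $\langle Yu,u\rangle\geq0$.
\end{proof}

Thus $P(z)=(z-Z^*)(z-Z)$. Consequently $d=\dist(\lambda,\spec Z)$, and the $\rho_j$ are the singular values of $Z-\lambda$. In particular $\rho\leq d$, and $d=0$ if $\rho=0$.

We need two bounds for the resolvent of $Z$. The first holds outside $\overline\Omega$.

\begin{lemma}\label{outside}
If $\spec M\subset\Sigma$, then $\|(Z-z)u\|\geq\dist(z,\Omega)\|u\|$ for all $z\in\C$ and $u\in\CL$.
\end{lemma}

\begin{proof}
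Let $\|u\|=1$. Put $x=\langle Mu,u\rangle$, $y=(\|Mu\|^2-x^2)^{1/2}$ and $\zeta=x+iy$. The number $x$ lies in the convex hull of $\Sigma$. For each bounded gap $(a,b)$, the spectral theorem gives
\[
|\zeta|^2-(a+b)\Re\zeta+ab=\langle(M-a)u,(M-b)u\rangle\geq0 .
\]
So $\zeta$ belongs to no $D_I$, that is, $\zeta\in\overline\Omega$.

Write $\langle Zu,u\rangle=x+iy'$. Then $0\leq y'\leq y$, because $\Im Z\geq0$ and $\|Zu\|=|\zeta|$. Moreover
\[
\|(Z-z)u\|^2=|\zeta|^2-2x\Re z-2y'\Im z+|z|^2 .
\]
If $\Im z\geq0$, the right side is at least $|z-\zeta|^2$. If $\Im z<0$, it is at least $\|(M-z)u\|^2\geq\dist(z,\Sigma)^2$, and $\Sigma\subset\overline\Omega$.
\end{proof}

The second bound holds in a disc about $\lambda$. What matters is that its logarithm is linear in $k$.

\begin{lemma}\label{inside}
Let $\rho>0$, $1\leq k\leq N$ and $R=\min\{d,\rho_{k+1}\}$. Then
\[
\|(Z-z)^{-1}\|\leq e^{11k}/\rho\qquad\text{for } |z-\lambda|\leq R/4 .
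\]
\end{lemma}

\begin{proof}
Take $\lambda=0$ and put $T=RZ^{-1}$. Then $\Im T\leq0$, the spectral radius of $T$ is at most $1$, and its singular values are $s_j=R/\rho_j$. Let $E$ be the orthogonal projection onto the span of $k$ orthonormal eigenvectors of $T^*T$ with eigenvalues $s_1^2,\dots,s_k^2$. Let $T_0=T(1-E)$, so that $\|T_0\|\leq1$. For $|w|<1$ write
\[
1-wT=(1-wT_0)(1-K(w)),\qquad K(w)=w(1-wT_0)^{-1}TE .
\]
The function $D(w)=\det(1-K(w))$ is analytic and has no zeros in $\D$, and $D(0)=1$.

Put $H=\sum_{j\leq k}\log(1+s_j)$. For $|w|\leq1/2$, the $j$th singular value of $1-K(w)$ is at most $1+s_j$ if $j\leq k$, and at most $1$ if $j>k$. Hence
\begin{equation}\label{det}
|D(w)|\leq e^H,\qquad |D(w)|\,\|(1-K(w))^{-1}\|\leq e^H .
\end{equation}
So $H-\log|D|$ is a non-negative harmonic function in $|w|<1/2$, equal to $H$ at the origin. Harnack's inequality gives
\begin{equation}\label{harnack}
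\log|D(-i/10)|\leq H/3,\qquad H-\log|D(w)|\leq3H\quad\text{for }|w|\leq1/4 .
\end{equation}

We now bound $H$. Let $w=-i/10$ and
\[
S=(1-wT)^*(1-wT),\qquad S_0=(1-wT_0)^*(1-wT_0).
\]
Since $\Im T\leq0$, we have $S\geq1+T^*T/100$. Write these operators as block matrices with respect to $\operatorname{Ran}E\oplus\ker E$. The operator $1+T^*T/100$ is block diagonal, and Schur complements are monotone. Therefore
\[
\det S\geq\det S_{22}\,\prod_{j\leq k}(1+s_j^2/100).
\]
The diagonal blocks of $S_0$ are $1$ and $S_{22}$, so $\det S_0\leq\det S_{22}$. It follows that
\[
|D(-i/10)|^2=\frac{\det S}{\det S_0}\geq\prod_{j\leq k}(1+s_j^2/100)\geq101^{-k}e^{2H},
\]
where the last step uses $(1+s)^2\leq101(1+s^2/100)$. Comparing with \eqref{harnack}, we find $H\leq\frac34k\log101<\frac72k$.

Finally let $|w|\leq1/4$. By \eqref{det} and \eqref{harnack},
\[
\|(1-wT)^{-1}\|\leq\tfrac43e^{3H}\leq e^{11k}.
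\]
It remains to note that $(Z-Rw)^{-1}=Z^{-1}(1-wT)^{-1}$.
\end{proof}

\section{Proof of Theorems \ref{upper} and \ref{lower}}

Throughout this section $\lambda=0$. We begin with two facts about $\Omega$.

\begin{lemma}\label{map}
The map $f$ has the following properties.
\begin{itemize}
\item[a)] For each $w\in\C_+$, the function $\tau\mapsto|f(\tau w)|$ is strictly increasing on $(0,\infty)$.
\item[b)] The function $\log|f|$ is $1$-Lipschitz in the hyperbolic metric of $\C_+$. In particular $\varphi(\tau t)\leq\tau\varphi(t)$ for $\tau\geq1$.
\item[c)] $|f(w)|\leq6\varphi(|w|)$ for all $w\in\overline{\C_+}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{polar}, $f$ maps the positive half-axis homeomorphically onto the curve $te^{i\alpha_+(t)}$, and the negative half-axis onto the curve $-te^{-i\alpha_-(t)}$. So $|f(\tau x)|>|f(x)|$ for $\tau>1$ and real $x\neq0$. As $\log f$ has bounded imaginary part, $\log|f|$ is the Poisson integral of its boundary values. The Poisson integral commutes with dilations, and a) follows.

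b) The function $\log|z|$ is $1$-Lipschitz for the metric $|\mathrm dz|/\Im z$. Now apply the Schwarz--Pick lemma.

c) Let $w_0=We^{i\vartheta}\in\C_+$ and $t=|f(w_0)|$. We may assume that $\varphi(W)<t$ and, by symmetry, that $\vartheta<\pi/2$. The function
\[
\chi(w)=\frac2\pi\arg\frac{t+f(w)}{t-f(w)}
\]
is positive and harmonic in $\C_+$. It is at least $1$ where $|f|\geq t$, and at most $4|f|/(\pi t)$ elsewhere. By a), $\chi\geq1$ on the ray $\{\tau w_0:\tau\geq1\}$.

In the sector $\vartheta<\arg w<\pi$, the side $\arg w=\vartheta$ has harmonic measure at least $1/2$ from $iW$. By reflection in the circle $|w|=W$, exactly half of this measure is carried by the ray. Hence $1/4\leq\chi(iW)\leq4\varphi(W)/(\pi t)$, and $t\leq6\varphi(W)$. For real $w_0$ use continuity.
\end{proof}

\begin{lemma}\label{rotate}
For real $x\neq0$,
\[
\dist\Big(\frac{x-i}{x+i}f(x),\,\Omega\Big)\geq\frac{x^2}{(1+x^2)^2}\,|f(x)| .
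\]
\end{lemma}

\begin{proof}
By symmetry we may take $x>0$. Then $f(x)=te^{i\phi}$ with $\phi=\alpha_+(t)\in[0,\pi/2]$. Also $(x-i)/(x+i)=e^{-i\alpha}$, where $0<\alpha<\pi$ and $\sin\alpha=2x/(1+x^2)$. We must show that $z=te^{i(\phi-\alpha)}$ is at distance at least $\frac t4\sin^2\alpha$ from $\Omega$.

If $\phi\leq3\alpha/4$, then $\alpha/4\leq\alpha-\phi\leq\alpha$. So $\Im z\leq-\frac t4\sin\alpha$, which is enough.

If $\phi>3\alpha/4$, then $t$ lies in a gap $I$, and $f(x)\in\partial D_I$. We have
\[
\eta:=t\big(\cos(\phi-\alpha)-\cos\phi\big)=2t\sin\big(\phi-\tfrac\alpha2\big)\sin\tfrac\alpha2\geq\tfrac t4\sin^2\alpha .
\]
If $D_I$ is a half-plane, $z$ lies in it at distance $\eta$ from its boundary. Otherwise $D_I$ has centre $c$ and radius $s\leq c$, and $s^2-|z-c|^2=2c\eta$. Then $s-|z-c|\geq c\eta/s\geq\eta$. In both cases $\dist(z,\Omega)\geq\eta$, as $D_I$ does not meet $\Omega$.
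\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
Lemma~\ref{outside} gives no information on $\partial\Omega$ itself. We therefore multiply $f$ by a Blaschke factor. This moves the boundary values of $f$ off $\overline\Omega$, and it also makes the map pass through $\lambda=0$.

We may assume $\rho>0$. Let $R=\min\{d,\rho_{k+1}\}$ and $W=20k$. Dilate the variable of $f$ so that $\varphi(1)=16e\rho$. We claim that
\begin{equation}\label{claim}
R<24\,\varphi(W).
\end{equation}

Suppose not. By Lemma~\ref{map}c), $|f|\leq R/4$ on the closed half-disc $U=\{w:|w|\leq W,\ \Im w\geq0\}$. Put
\[
\Psi(w)=\frac{w-i}{w+i}\,f(w),\qquad g(w)=\frac{w^2}{(w+i)^4}\,f(w).
\]
Since $|\Psi|\leq|f|<d$ on $U$, the function
\[
v(w)=\log\big\|g(w)\,(Z-\Psi(w))^{-1}\big\|
\]
is upper semicontinuous on $U$ and subharmonic in its interior. As $\Psi(i)=0$ and $\|Z^{-1}\|=1/\rho$,
\[
v(i)=\log\frac{\varphi(1)}{16\rho}=1 .
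\]

On the diameter of $U$ we have $v\leq0$, by Lemmas~\ref{outside} and \ref{rotate}. On the semicircle, Lemma~\ref{map} gives
\[
|g|\leq6\varphi(W)/W^2\leq6\varphi(1)/W\leq16e\rho .
\]
So by Lemma~\ref{inside}, $v\leq\log(16e)+11k\leq15k$ there. The semicircle has harmonic measure $\frac4\pi\arctan\frac1W$ from $i$. Therefore
\[
1=v(i)\leq\frac4{\pi W}\cdot15k=\frac3\pi ,
\]
which is false. This proves \eqref{claim}.

By Lemma~\ref{map}b), $R<24\varphi(20k)\leq480\varphi(k)=480\,\Phi(k,16e\rho)$. Since $16e<44$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{lower}}
We first construct a matrix with a single eigenvalue at distance $\Phi(N,r)$ from the origin, and with least singular value $O(r)$. We then show that its pencil is a limit of pencils \eqref{pencil} of $M$.

We use H\"ormander's estimate \cite{hor} in the following one-dimensional form, see \cite[Lecture~1]{ber}. If $\phi\in C^2(\D)$ and $\partial\bar\partial\phi>0$, then $\bar\partial v=g$ has a solution with
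\[
\int_\D|v|^2e^{-\phi}\leq\int_\D\frac{|g|^2}{\partial\bar\partial\phi}\,e^{-\phi},
\]
provided that the right side is finite. The integrals are with respect to area.

\medskip

\emph{Step 1: the matrix.} Let $\varphi(t)=r$ and $\xi=(N-1)/(N+1)$. The function
\[
F_0(\zeta)=f\Big(iNt\,\frac{1-\zeta}{1+\zeta}\Big)
\]
maps $\D$ conformally onto $\Omega$, with $|F_0(0)|=\Phi(N,r)$ and $|F_0(\xi)|=r$. Put $F(\zeta)=F_0(s\zeta)$, where $s<1$ is so close to $1$ that $|F(\xi)|\leq2r$. Then $F(\D)$ is relatively compact in $\Omega$. By Koebe's theorem,
\begin{equation}\label{koebe}
(1-|\zeta|^2)|F'(\zeta)|\leq4\dist(F(\zeta),\partial\Omega).
\end{equation}

Let $\beta$ be the probability measure on $\D$ with density $\frac{17}\pi(1-|\zeta|^2)^{16}$. Let $\Pi$ be the orthogonal projection of $L^2(\beta)$ onto its subspace of analytic functions. Let $\CP\subset L^2(\beta)$ be the space of polynomials of degree less than $N$, and put
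\[
Tu=\Pi(\overline Fu),\qquad u\in\CP .
\]
The monomials are orthogonal, so $T$ maps $\CP$ into itself. It is triangular in the monomial basis, with constant diagonal $\overline{F(0)}$. Hence the determinant of
\[
P_*(z)=(z-T^*)(z-T)
\]
vanishes only at $F(0)$ and $\overline{F(0)}$. Both points have modulus $\Phi(N,r)$.

\medskip

\emph{Step 2: the residual.} The reproducing kernel of $\operatorname{Ran}\Pi$ at $\xi$ is $K(\zeta)=(1-\xi\zeta)^{-18}$. Let $n=\lceil N/18\rceil$ and
\[
u_0(\zeta)=\big(1-(\xi\zeta)^n\big)^{18}K(\zeta).
\]
This is a polynomial of degree at most $18(n-1)<N$, and $|u_0|\leq2^{18}|K|$. Since $\xi\leq e^{-2/N}$,
\[
\|u_0\|^2\geq|u_0(\xi)|^2/K(\xi)\geq(1-e^{-2/9})^{36}K(\xi).
\]

Let $\ell$ denote hyperbolic distance in $\D$. As $F$ takes values in $\C_+$, the argument for Lemma~\ref{map}b) gives $|F(\zeta)|\leq2re^{\ell(\zeta,\xi)}$. The measure $|K|^2\beta/K(\xi)$ is the image of $\beta$ under the automorphism of $\D$ that exchanges $0$ and $\xi$. Therefore
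\[
\|Tu_0\|^2\leq\int|Fu_0|^2\ud\beta\leq2^{38}r^2K(\xi)\int\Big(\frac{1+|\zeta|}{1-|\zeta|}\Big)^2\ud\beta(\zeta).
\]
The last integral is a finite absolute constant. Thus
\begin{equation}\label{residual}
\|Tu_0\|\leq c_1r\|u_0\|
\end{equation}
with $c_1$ absolute.

\medskip

\emph{Step 3: an operator with spectrum in $\Sigma$.} For $u\in\CP$, the function $(1-\Pi)(\overline Fu)$ is the solution of $\bar\partial v=\overline{F'}u$ of least norm in $L^2(\beta)$. Apply H\"ormander's estimate with $\phi=-16\log(1-|\zeta|^2)$, for which $\partial\bar\partial\phi=16(1-|\zeta|^2)^{-2}$. In view of \eqref{koebe},
\begin{equation}\label{hankel}
\|(1-\Pi)(\overline Fu)\|^2\leq\int\dist(F,\partial\Omega)^2|u|^2\ud\beta .
\end{equation}

For $x$ in the convex hull of $\Sigma$, define a probability measure $\kappa_x$ on $\Sigma$ with mean $x$ as follows. If $x\in\Sigma$, it is the point mass at $x$. If $x$ lies in a gap $(a,b)$, it is supported on $\{a,b\}$. The variance of $\kappa_x$ is $h(x)^2$, where $h(x)=0$ in the first case and $h(x)=((x-a)(b-x))^{1/2}$ in the second.

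If $z=x+iy\in\Omega$, then $y>h(x)$ and $x+ih(x)\notin\Omega$. So $\dist(z,\partial\Omega)\leq y-h(x)$, and
\[
|z|^2-\dist(z,\partial\Omega)^2\geq x^2+h(x)^2=\int\tau^2\ud\kappa_x(\tau).
\]
Combining this with \eqref{hankel}, we obtain
\begin{equation}\label{moment}
\|Tu\|^2\geq\iint\tau^2|u(\zeta)|^2\ud\kappa_{\Re F(\zeta)}(\tau)\ud\beta(\zeta).
\end{equation}

Let $\CH_0$ be the $L^2$ space of the measure $\mathrm d\kappa_{\Re F(\zeta)}(\tau)\ud\beta(\zeta)$, and let $M_0$ be multiplication by $\tau$. This operator is bounded and $\spec M_0\subset\Sigma$. The space $\CP$ is isometrically contained in $\CH_0$. For $u\in\CP$,
\[
\langle M_0u,u\rangle=\int(\Re F)|u|^2\ud\beta=\langle(\Re T)u,u\rangle .
\]
By \eqref{moment}, there is an operator $\Gamma\geq0$ on $\CP$ such that
\[
\|M_0u\|^2+\|\Gamma u\|^2=\|Tu\|^2 .
\]

For $x_*\in\Sigma\setminus\{0\}$ let $M_1=M_0\oplus x_*$ on $\CH_0\oplus\CP$, and let $Ju=u\oplus x_*^{-1}\Gamma u$. Since $\Sigma$ is unbounded, we can let $|x_*|\to\infty$. The three quadratic forms
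\begin{equation}\label{forms}
\|Ju\|^2,\qquad\langle M_1Ju,Ju\rangle,\qquad\|M_1Ju\|^2
\end{equation}
on $\CP$ then converge to $\|u\|^2$, $\langle(\Re T)u,u\rangle$ and $\|Tu\|^2$. These limits determine the coefficients of $P_*$.

\medskip

\emph{Step 4: passage to $M$.} Fix $x_*$. By the spectral theorem, $M_1$ is a norm limit of self-adjoint operators $M_2$ with finite spectrum contained in $\Sigma$. For such $M_2$, the space $J\CP$ lies in the span of finitely many orthonormal eigenvectors $e_j$, with eigenvalues $\tau_j\in\Sigma$.

Since $\tau_j\in\spec_\ess M$, there are orthonormal vectors $e_j'\in\dom M$ with all $\|(M-\tau_j)e_j'\|$ as small as we please. The isometry $e_j\mapsto e_j'$ carries $J\CP$ onto a subspace $\CL\subset\dom M$ of dimension $N$. The three forms of $M$ on $\CL$, pulled back to $\CP$, are arbitrarily close to \eqref{forms}.

We thus obtain trial spaces for $M$ whose pencils, after this identification, converge to $P_*$ coefficient by coefficient. The leading coefficient of $P_*$ is the identity, so the zeros of the determinants converge too. Along these spaces $d\to\Phi(N,r)$, and $\limsup\rho\leq c_1r$ by \eqref{residual}. The theorem follows with $c_0=2c_1$. \qed

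\section{The essential spectrum}

The quantity $\rho^2$ is the value at $\lambda$ of the spectral function studied in \cite{bou07}. The last section of that paper asks when the decay of this function forces $\spec P$ to approach $\lambda$. Estimate \eqref{twosided} answers this in terms of the dimension. When $\Phi$ is comparable to a power, as in \eqref{line}, \eqref{halfline} and \eqref{power}, it gives the following criterion at once.

\begin{corollary}
Let $\spec M=\spec_\ess M=\Sigma$ be unbounded and let $\lambda\in\Sigma$. Assume that $\Phi(k,r)/(k^\gamma r)$ lies between two positive constants for all $k\geq1$ and $r>0$. For positive integers $N_n$ and numbers $r_n>0$, the following are equivalent.
\begin{itemize}
\item[a)] $\dist(\lambda,\spec P_n)\to0$ for every sequence of trial spaces of dimensions $N_n$ with residuals at most $r_n$ at $\lambda$.
\item[b)] $N_n^\gamma r_n\to0$.
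\end{itemize}
\end{corollary}

Theorem~\ref{lower} assumes that $\Sigma$ is unbounded, but bounded examples follow from the mapping property of second order spectra \cite{bost}. For instance, let $\spec M=[0,1]$, where $1$ is not an eigenvalue, and put $M'=M(1-M)^{-1}$. Given $\CL'\subset\dom M'$, let $\CL=(1-M)^{-1}\CL'$. For $u'=(1-M)u$ we have
\[
(M'-z')u'=(1+z')(M-z)u,\qquad z=\frac{z'}{1+z'} .
\]
So at $\lambda=0$ the quantities of the two problems satisfy $\rho\leq\rho'$ and $d\geq d'/(1+d')$. Apply Theorem~\ref{lower} to $M'$ with $\Sigma=[0,\infty)$ and $r=N^{-1/2}$. This gives, for every $N$, a trial space for $M$ with $\rho\leq c_0N^{-1/2}$ and $d\geq1/3$. The exponent $1/2$ at the bottom of the spectrum is therefore optimal for this bounded operator as well.

Our optimality statements are made in terms of the residual $\rho$, and the trial spaces of Theorem~\ref{lower} are not claimed to be nested. We have not shown that Corollary~\ref{eigen}b) and c) remain optimal when the quality of the trial space is measured by its distance $\delta$ from a fixed eigenvector. The best absolute constants in \eqref{twosided} are also left open.

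\end{document}
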